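\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\<{\langle}
\def\>{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Abu}{A_{\mathbf{u}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\hf}{\hat f}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title[Sparsity-dependent rates for shearlet-based regularization]{Sparsity-dependent rates for shearlet-based regularization in statistical inverse learning, and the case $p=1$}
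\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bubba and Ratti proved that constrained $\ell^p$ regularization of shearlet coefficients, $1<p<2$, converges in expected Bregman distance at the rate $(\delta^2/N)^{1/3}+N^{-1}$, where $N$ is the sample size and $\delta$ the noise level. We show that the same method achieves
\[
(\delta^2/N)^{\frac{b}{2b+1}}+N^{-\min\{b,2\}},\qquad b=\frac2s+\frac{2-p}{t},
\]
when the coefficients of the ground truth are $t$-summable and those of the forward operator are $s$-summable. Their hypotheses correspond to $b=1$, and any additional sparsity raises both exponents, until $t$ reaches an explicit threshold at which the method saturates. Up to that threshold the rate is minimax optimal. We also treat $p=1$, with constants uniform in $p$ and with lower bounds that match up to one logarithm. In particular, we prove the rates that Bubba and Ratti observed numerically for $p=1$ in X-ray tomography.
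\end{abstract}

\maketitle

\section{Introduction}

In many imaging experiments the object is observed indirectly, at finitely many locations that the experimenter does not control. X-ray tomography with random angles is a typical example. The mathematical model is
\[
\textbf{(inverse learning)}\quad \textit{from}\quad g_n=(Af^\dag)(u_n)+\delta\epsilon_n,\quad n=1,\dots,N,\quad\textit{estimate}\quad f^\dag,
\]
where $A$ is linear and the design points $u_n$ are independent, with an unknown common law. A popular estimator minimizes the data misfit plus $\alpha$ times an $\ell^p$ penalty on the shearlet coefficients, over non-negative images.

Bubba and Ratti \cite[theorem 4.4]{BR} analysed this estimator for $1<p<2$, under a source condition and a summability condition on $A$. They proved that, for a suitable $\alpha$, its symmetric Bregman distance $D$ from $f^\dag$ satisfies
\begin{equation}\label{eq:BR}
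\E[D]\lesssim\max\big\{(\delta^2/N)^{1/3},\,N^{-1}\big\}.
\end{equation}

Shearlets are used because images have sparse shearlet coefficients, yet \eqref{eq:BR} gives the same rate for sparse and non-sparse images. Three further questions are left open in \cite{BR}: whether the rate is optimal, whether the constants can be kept bounded as $p\to1$, and whether the rate holds for $p=1$, as the experiments there suggest. In this paper we determine how the rate depends on sparsity, and we address these three questions.

\subsection{Related research}
Optimal rates for spectral methods in Hilbert spaces are due to Blanchard and M\"ucke \cite{BM}. The estimate \eqref{eq:BR} extends a result of \cite{BBHR} for Besov penalties, which builds on the approximate source conditions of \cite{BHK}. The theory was carried over to cylindrical shearlets, again for $p>1$, in \cite{BHLR}.

For deterministic noise, it is known that a finitely supported solution and a restricted injectivity assumption improve the rates of $\ell^p$ regularization \cite{GHS,Lorenz}. Redundant frames with $p=1$ are treated in \cite{Haltmeier}. Optimal rates for Besov penalties under white noise are derived in \cite{WSH}.

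Two recent papers treat $p=1$ with random design. Abhishake, Bubba, Helin and Ratti \cite{ABHR} prove sparsity-dependent minimax rates in norm for $\ell^1$ regularization on a sequence space. They assume an injective operator with a weighted bi-Lipschitz property, a variational source condition and a bound on the effective dimension. Joseph and Rajan \cite{JR} consider injective operators on Banach spaces and assume that the error of the population minimizer is $O(\alpha^\beta)$ in norm. For the square loss and a norm penalty, their Bregman rate is $N^{-\beta/(2\beta+6)}$. These hypotheses are not comparable with those of \cite{BR}. Our Bregman estimates stay in the setting of \cite{BR}: they allow redundant frames and constraints, and need no injectivity or stability of $A$.

\subsection{Our contribution}
Let $q$ be the conjugate exponent of $p$. Suppose that the coefficients of $f^\dag$ lie in $\ell^t$, $t\le p$, and that those of the point evaluations of $A$ are bounded in $\ell^s$, $2\le s\le q$. The hypotheses of \cite{BR} imply this with $t=p$ and $s=q$.
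\begin{itemize}
\item Our main result, theorem \ref{thm:main}, replaces the exponents $1/3$ and $1$ in \eqref{eq:BR} by $b/(2b+1)$ and $\min\{b,2\}$, with $b$ defined in \eqref{eq:b}. For $1<p<2$ we have $b>1$ as soon as $t<p$ or $s<q$. The exponent $b/(2b+1)$ can be attained without knowing $s$, $t$ or $\delta$ (corollary \ref{cor:adapt}). Under the hypotheses of \cite{BR} alone, $O$ improves to $o$ in \eqref{eq:BR} for each fixed $f^\dag$ (corollary \ref{cor:littleo}).
\item Theorem \ref{thm:uniform} gives rates with constants independent of $p$, including $p=1$. For tomography, \eqref{eq:BR} holds uniformly in $p\in[1,2]$ (corollary \ref{cor:radon}). Under a strict source condition, $p=1$ gives the rate $\delta/\sqrt N+1/N$ (theorem \ref{thm:strict}).
\item Theorem \ref{thm:lower} provides lower bounds valid for all estimators, and theorem \ref{thm:everyframe} transfers them to the shearlet frame itself. They show that, for $p=1$, \eqref{eq:BR} fails in general whenever $s>2$. Proposition \ref{prop:sat} shows that the method stops benefiting from sparsity exactly where theorem \ref{thm:main} does.
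\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec:setting} contains the assumptions and preliminaries, and section \ref{sec:split} the two probabilistic constructions behind all upper bounds. We treat $p>1$ in section \ref{sec:sparse} and reach $p=1$ in section \ref{sec:one}. Lower bounds are proved in section \ref{sec:lower}, and open problems are listed in section \ref{sec:outlook}.

\section{Preparing the ground}\label{sec:setting}

\subsection{Notation and assumptions}
Let $1\le p\le2$ and $1/p+1/q=1$. Let $X$ be a real Banach space and $M\colon X\to\ell^p$ a linear map with $\|f\|_X=\|Mf\|_p$. The guiding example is $Mf=(m_j\<f,\psi_j\>)_j$, for a shearlet frame $\{\psi_j\}$ and weights $m_j$. Let $\cC\subset X$ be a closed convex set containing $f^\dag$, such as the non-negative functions supported in $\Omega=[0,1]^2$. We write $c=Mf^\dag$ and $x^{[a]}=\sign(x)|x|^a$, componentwise for sequences.

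Let $V$ be a separable Hilbert space, $\mu$ a probability measure on $U$, and $A_uf=(Af)(u)\in V$. The points $u_1,\dots,u_N$ are i.i.d.\ with law $\mu$. The space $V_N=V^N$ has the inner product $\frac1N\sum_n\<v_n,\tilde v_n\>_V$, and $\Abu f=(A_{u_n}f)_n$. The data are $\mathbf g=\Abu f^\dag+\delta\beps$. As in \cite{BR}, the entries $\epsilon_n$ of $\beps$ are i.i.d., centred, independent of the design, and satisfy $\E\|\epsilon_n\|^l\le\frac{l!}2\Sigma^{l-2}$ for all integers $l\ge2$. We study
\[
\hf=\hf_\alpha\in\argmin_{f\in\cC}\Big\{\frac12\|\Abu f-\mathbf g\|_{V_N}^2+\frac\alpha p\|Mf\|_p^p\Big\},\qquad h=\hf-f^\dag .
\]
The minimizer exists and is unique for $p>1$. For $p=1$ our bounds apply to any minimizer. They are proved through measurable majorants, so expectations may be read as outer expectations.

We fix $0<t\le p$ and a finite $s$ with $2\le s\le q$, and assume the following.
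\begin{itemize}
\item[(H1)] There are a subgradient $\zeta^\dag\in\ell^q$ of $\frac1p\|\cdot\|_p^p$ at $c$ and a measurable $w\colon U\to V$, with $\sup_u\|w(u)\|\le W$, such that
\[
\<\zeta^\dag,M(f-f^\dag)\>\ge\int_U\<w(u),A_u(f-f^\dag)\>\,\mu(du)\qquad\text{for all }f\in\cC.
\]
\item[(H2)] There are measurable $a_j\colon U\to V$ such that
\[
A_uf=\sum_j(Mf)_j\,a_j(u)\quad\text{for all }f\in X,\qquad\sup_u\sum_j\|a_j(u)\|^s\le K^s.
\]
\item[(H3)] $\|c\|_t\le B$.
\end{itemize}

\begin{remark}\label{rem:BR}
The hypotheses of \cite{BR} imply (H1)--(H3) with $s=q$ and $t=p$. Their source condition (S1) is (H1) with equality for all $f\in X$. If $M^\dag$ is the bounded reconstruction operator of the Banach frame and $a_j=AM^\dag e_j$, their condition (S2) reads $\sum_j\sup_u\|a_j(u)\|^q<\infty$. Finally, (H3) with $t=p$ only says that $f^\dag\in X$.
\end{remark}

By the sum and chain rules for subdifferentials, there is a subgradient $\hat\zeta$ of $\frac1p\|\cdot\|_p^p$ at $M\hf$ such that
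\begin{equation}\label{eq:opt}
\<\Abu\hf-\mathbf g,\Abu(f-\hf)\>+\alpha\<\hat\zeta,M(f-\hf)\>\ge0\qquad\text{for all }f\in\cC.
\end{equation}
The symmetric Bregman distance is $D=\<\hat\zeta-\zeta^\dag,Mh\>$, a series with non-negative terms. For $p>1$ it is the distance used in \cite{BR}, namely
\[
D=d(M\hf,c),\qquad d(x,y)=\sum_j\big(x_j^{[p-1]}-y_j^{[p-1]}\big)(x_j-y_j).
\]
For $p=1$ it dominates the version in the experiments of \cite{BR}, which omits the terms where one of the two coefficients vanishes.

Throughout, $N\ge3$, $0<\delta\le\sqrt N$, and
\[
\sigma=\frac{\delta}{\sqrt N},\qquad\tau=\frac\sigma\alpha,\qquad\gamma=\frac12+\frac1s,\qquad \ba_j=(a_j(u_n))_n,\qquad\nu_j=\frac{\|\ba_j\|_{V_N}^s}{K^s}.
\]
Since $s\ge2$, Jensen's inequality gives $\sum_j\nu_j\le1$. Unless stated otherwise, the constants in $\lesssim$ depend only on $p,s,t,B,K,W,\Sigma$ and on the constants implicit in the choice of $\alpha$. We write $\E_\epsilon$ for the expectation given the design.

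\subsection{Useful preliminary results}
We use the following known inequalities. Here $l\ge2$, and $\E_{n-1}$ denotes conditional expectation along a filtration.
\begin{itemize}
\item[(F1)] For real martingale differences $d_n$, and with an absolute constant $C$ \cite{Pinelis},
\[
\Big\|\sum d_n\Big\|_{L^l}\le C\sqrt l\,\Big\|\Big(\sum\E_{n-1}d_n^2\Big)^{1/2}\Big\|_{L^l}+Cl\,\big\|\max|d_n|\big\|_{L^l}.
\]
\item[(F2)] For $Y_n\ge0$ one has $\|\sum\E_{n-1}Y_n\|_{L^{l/2}}\le\frac l2\|\sum Y_n\|_{L^{l/2}}$. This is the dual form of Doob's inequality.
\item[(F3)] For independent centred $Y_n$ one has $\|\sum Y_n\|_{L^l}^2\le C_l\sum\|Y_n\|_{L^l}^2$, by the Marcinkiewicz--Zygmund inequality.
\item[(F4)] If $G$ is a standard Gaussian vector in $\R^N$ and $\mathcal S_j$ are countably many symmetric slabs, then
\[
\E\dist\Big(G,\bigcap_j\mathcal S_j\Big)^2\le-4\sum_j\log\mathbb P(G\in\mathcal S_j).
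\]
This combines $\E\exp(\dist(G,\mathcal S)^2/4)\le1/\mathbb P(G\in\mathcal S)$ \cite{Maurey} with \v Sid\'ak's inequality $\mathbb P(G\in\bigcap\mathcal S_j)\ge\prod\mathbb P(G\in\mathcal S_j)$ \cite{Sidak}.
\end{itemize}

As with the approximate source conditions of \cite{BBHR,BHK}, we split the source element and the noise into a part in the range of $\Abu^*$ and a remainder. That is, we look for $v',v''\in V_N$ and $z',z''\in\ell^q$ such that, for all $f\in X$,
\begin{align}
-\int_U\<w(u),A_uf\>\,\mu(du)&=\<v',\Abu f\>+\<z',Mf\>,\label{eq:split1}\\
\frac\delta\alpha\<\beps,\Abu f\>&=\<v'',\Abu f\>+\<z'',Mf\>.\label{eq:split2}
\end{align}

\begin{lemma}\label{lem:basic}
If \eqref{eq:split1} and \eqref{eq:split2} hold, then
\begin{equation}\label{eq:basic}
D+\frac1{2\alpha}\|\Abu h\|^2\le\<z'+z'',Mh\>+\alpha\big(\|v'\|^2+\|v''\|^2\big).
\end{equation}
If also $\|z''\|_q\le\frac12$, then $1+\|\hf\|_X+\|f^\dag\|_X\le\Theta:=C(1+\alpha\|v''\|^2)$, where $C$ depends only on $B$.
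\end{lemma}
\begin{proof}
Taking $f=f^\dag$ in \eqref{eq:opt} gives
\begin{equation}\label{eq:tested}
\frac1\alpha\|\Abu h\|^2+\<\hat\zeta,Mh\>\le\frac\delta\alpha\<\beps,\Abu h\>.
\end{equation}
Subtract $\<\zeta^\dag,Mh\>$ and use (H1), the two splittings and $\<v,\Abu h\>\le\frac1{4\alpha}\|\Abu h\|^2+\alpha\|v\|^2$. This gives \eqref{eq:basic}. By convexity and Young's inequality,
\[
\<\hat\zeta,Mh\>\ge\tfrac1p\|\hf\|_X^p-\tfrac1p\|f^\dag\|_X^p\ge\|\hf\|_X-1-B^p.
\]
Hence \eqref{eq:tested} gives $\|\hf\|_X-1-B^p\le\frac12(\|\hf\|_X+B)+\alpha\|v''\|^2$, and the second claim follows.
\end{proof}

The next lemma shows where sparsity helps: the remainder $z_j$ costs little at the indices where $c_j$ is small.

\begin{lemma}\label{lem:convex}
Let $1<p\le2$. For $x,y\in\ell^p$ and $z\in\ell^q$,
\begin{gather}
\|x-y\|_p^2\le q\,(\|x\|_p+\|y\|_p)^{2-p}\,d(x,y),\label{eq:global}\\
\<z,Mh\>\le\tfrac14D+C_p\Psi(z),\qquad\Psi(z):=\sum_{j:\,c_j\ne0}|c_j|^{2-p}z_j^2+\|z\|_q^q.\label{eq:local}
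\end{gather}
\end{lemma}
\begin{proof}
For real numbers $x\ne y$, integrating the derivative of $x^{[p-1]}$ gives
\[
d(x,y)\ge(p-1)(x-y)^2\max\{|x|,|y|\}^{p-2}.
\]
H\"older's inequality with exponents $2/p$ and $2/(2-p)$ then yields \eqref{eq:global}, since $1/(p-1)\le q$. The same scalar bound shows that $d(x,y)\ge\frac{p-1}2|y|^{p-2}(x-y)^2$ if $|x-y|\le|y|$, and $d(x,y)\ge\frac{p-1}2|x-y|^p$ otherwise. Applying Young's inequality in each case, with $y=c_j$, and summing over $j$ gives \eqref{eq:local}.
\end{proof}

\subsection{Main application: tomography}\label{ssec:radon}
The semidiscrete Radon transform of \cite{BR} has $U=[0,2\pi)$, a finite-dimensional space $V$, and
\[
[A_uf]_i=\int_\Omega f(x)\rho_i(x,u)\,dx
\]
with smooth detector profiles $\rho_i$. Let $\{\psi_j\}$ be a frame of $L^2(\R^2)$ with canonical dual $\{\tilde\psi_j\}$, and let $\inf_jm_j>0$. Take $X=\{f\in L^2(\Omega):Mf\in\ell^p\}$ and $\cC=\{f\ge0\}$. Minimizers then exist also for $p=1$, by weak compactness in $L^2$.

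Put $a_j=m_j^{-1}A\tilde\psi_j$. Bessel's inequality for $\{\tilde\psi_j\}$, applied to $\rho_i(\cdot,u)1_\Omega$ and $\partial_u\rho_i(\cdot,u)1_\Omega$, gives
\begin{equation}\label{eq:H1sum}
\sup_u\sum_j\|a_j(u)\|^2<\infty,\qquad\sum_j\|a_j\|_{H^1(U;V)}^2<\infty.
\end{equation}
In particular, (H2) holds with $s=2$ for every $p$.

\section{Warm-up: splitting the source element and the noise}\label{sec:split}

No constant in this section depends on $p$ or $t$.

\subsection{Reweighting the sample}
In \cite{BR} the integral in \eqref{eq:split1} is replaced by the sample mean, which leaves remainders of order $N^{-1/2}$. We use a weighted mean, which reduces the important remainders to order $N^{-1}$.

It is known that control variates give quadrature weights independent of the integrand \cite{LPSZ,OGC}, and kernel quadrature with weights of bounded norm is studied in \cite{Bach}. The lemma below uses an online version of these ideas. Its proof combines the regret bound for the Widrow--Hoff algorithm \cite{CLW} with a covariance recursion familiar from stochastic gradient methods \cite{BachMoulines}.

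\begin{lemma}\label{lem:weights}
Let $\cH$ be a separable Hilbert space and let $\Phi\colon U\to\cH$ be measurable with $\|\Phi(u)\|\le1$. There are weights $\omega_1,\dots,\omega_N$, depending on the design, with $\E\,\omega_n^2\le2$ and the following property. For every bounded measurable $y\colon U\to\R$ and every $l\ge2$,
\[
\Big\|\frac1N\sum_n\omega_ny(u_n)-\int y\,d\mu\Big\|_{L^l}\le\frac{Cl}N\big\|Q(y)^{1/2}\big\|_{L^l},
\]
where $C$ is an absolute constant and
\[
Q(y)=\inf_{x\in\cH}\Big\{\|x\|^2+\sum_n\big(y(u_n)-\<x,\Phi(u_n)\>\big)^2\Big\}.
\]
\end{lemma}
\begin{proof}
Put $\Phi_n=\Phi(u_n)$, $\bar\Phi=\int\Phi\,d\mu$ and $T_nx=x-\<x,\Phi_n\>\Phi_n$. Define, backwards in $n$,
\[
S_{N+1}=0,\qquad S_n=T_nS_{n+1}+\Phi_n-\bar\Phi,\qquad\omega_n=1-\<\Phi_n,S_{n+1}\>.
\]
The vector $S_{n+1}$ is independent of $u_n$, so $\E S_n=0$ by induction. We claim that $\E\<x,S_n\>^2\le\|x\|^2$ for all $x$. If this holds for $S_{n+1}$, then conditioning on $u_n$ gives
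\[
\E\<x,S_n\>^2=\E\<T_nx,S_{n+1}\>^2+\E\<x,\Phi_n-\bar\Phi\>^2\le\E\big[\|T_nx\|^2+\<x,\Phi_n\>^2\big]\le\|x\|^2.
\]
This proves the claim. Consequently $\E\,\omega_n^2=1+\E\<\Phi_n,S_{n+1}\>^2\le2$.

Given $y$, define, forwards in $n$,
\[
x_1=0,\qquad E_n=y(u_n)-\<x_n,\Phi_n\>,\qquad x_{n+1}=x_n+E_n\Phi_n=T_nx_n+y(u_n)\Phi_n.
\]
Since $T_n$ is self-adjoint,
\[
\<x_{n+1},S_{n+1}\>-\<x_n,S_n\>=y(u_n)\<\Phi_n,S_{n+1}\>-\<x_n,\Phi_n-\bar\Phi\>.
\]
The left-hand sides sum to zero, and $x_n$ depends only on $u_1,\dots,u_{n-1}$. Therefore
\begin{equation}\label{eq:mart}
\sum_n\omega_ny(u_n)-N\int y\,d\mu=\sum_n(E_n-\E_{n-1}E_n).
\end{equation}
Let $E=(\sum_nE_n^2)^{1/2}$. The increments in \eqref{eq:mart} are bounded by $E+\max_n\E_{n-1}E$. By (F1), (F2) and Doob's inequality, the $L^l$ norm of \eqref{eq:mart} is at most $Cl\|E\|_{L^l}$.

Finally, fix $x\in\cH$ and put $E_n^x=y(u_n)-\<x,\Phi_n\>$. Then
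\[
\|x_{n+1}-x\|^2-\|x_n-x\|^2\le2E_n(E_n^x-E_n)+E_n^2\le-\tfrac12E_n^2+2(E_n^x)^2.
\]
Summing over $n$ and minimizing over $x$ gives $E^2\le4Q(y)$.
\end{proof}

\begin{proposition}\label{prop:source}
Let $\chi_j\ge0$ be deterministic, with $\sum_j\chi_j\le1$. There are $v',z'$, independent of the noise and satisfying \eqref{eq:split1}, such that $\E\|v'\|^2\le2W^2$ and
\begin{align}
\E|z_j'|^2&\lesssim N^{-2}\,\E\min\big\{N\nu_j^{2/s},\,\chi_j^{2/s-1}\big\},\label{eq:z1}\\
\big(\E\|z'\|_l^l\big)^{1/l}&\lesssim l\,N^{-\gamma+1/l}\qquad(s\le l<\infty).\label{eq:z2}
\end{align}
The second entry of the minimum is omitted if $\chi_j=0$. The constants depend only on $WK$.
\end{proposition}
\begin{proof}
Let $y_j=\<w,a_j\>/(WK)$, so that $\sum_j|y_j(u)|^s\le1$. In $\cH=\ell^2\oplus\ell^2$ take
\[
\Phi(u)=\frac1{\sqrt2}\Big(\big(\chi_j^{\frac12-\frac1s}y_j(u)\big)_j,\ \big(N^{\frac1s-\frac12}y_j(u)1_{\{|y_j(u)|>N^{-1/s}\}}\big)_j\Big).
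\]
The second sequence has at most $N$ non-zero entries. By H\"older's inequality both sequences have $\ell^2$ norm at most one. With the weights of lemma \ref{lem:weights}, set
\begin{equation}\label{eq:defz}
v'=-\big(\omega_nw(u_n)\big)_n,\qquad z_j'=WK\Big(\frac1N\sum_n\omega_ny_j(u_n)-\int y_j\,d\mu\Big).
\end{equation}
Then $z'\in\ell^s$, and \eqref{eq:split1} follows from (H2).

In the definition of $Q(y_j)$, take $x=0$, or the multiple of the $j$th unit vector of either copy of $\ell^2$ that cancels the factor in front of $y_j$. This gives
\[
Q(y_j)\le\min\big\{N\nu_j^{2/s},\ 2\chi_j^{2/s-1},\ 3N^{1-2/s}\big\}.
\]
The first two bounds give \eqref{eq:z1}. The first and third give
\[
\sum_jQ(y_j)^{l/2}\le(3N^{1-2/s})^{(l-s)/2}N^{s/2}\sum_j\nu_j\le3^{l/2}N^{l(1-\gamma)+1},
\]
and \eqref{eq:z2} follows.
\end{proof}

\subsection{Correcting the noise}
Part (b) of the next result is needed only near $p=1$. Projecting a random vector onto an intersection of slabs is a device from discrepancy theory, see \cite{Rothvoss}.

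\begin{proposition}\label{prop:noise}
Fix the design and a finite index set $J$, and let $J'=\{j\notin J:\nu_j>0\}$. There are $v'',z''$ satisfying \eqref{eq:split2}, with $z''$ supported in $J'$, for which we may require either of the following.
\begin{itemize}
\item[(a)] $\E_\epsilon\|v''\|^2\le\tau^2|J|$, and $\E_\epsilon|z_j''|^l\le C_l\,\tau^l\nu_j^{l/s}$ for all $l\ge2$.
\item[(b)] For given $l\ge2$ and $\lambda_j>0$, one has $|z_j''|\le\tau\lambda_j$ for every realization of the noise, and
\[
\E_\epsilon\|v''\|^2\le\tau^2\Big(|J|+C_l\sum_{j\in J'}\nu_j^{l/s}\lambda_j^{-l}\Big).
\]
\end{itemize}
The constant $C_l$ depends only on $l$, $K$ and $\Sigma$.
\end{proposition}
\begin{proof}
Let $P$ be the orthogonal projection of $V_N$ onto the span of $\{\ba_j\}_{j\in J}$, and put $\bb_j=(I-P)\ba_j$. Then $\|\bb_j\|\le K\nu_j^{1/s}$, and $\bb_j=0$ outside $J'$. For every $\bx\in V_N$, the pair
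\[
z_j''=\frac\delta\alpha\<\bx,\bb_j\>,\qquad v''=\frac\delta\alpha\big(P\beps+(I-P)(\beps-\bx)\big)
\]
satisfies \eqref{eq:split2}. For fixed $\bb\in V_N$ we have $\E_\epsilon\<\beps,\bb\>^2\le\|\bb\|^2/N$, so $\E_\epsilon\|P\beps\|^2\le|J|/N$. Part (a) follows by taking $\bx=\beps$ and using (F3).

For (b), let $\bx$ be the point nearest to $\beps$ in the closed convex set
\[
\cK=\big\{\mathbf y\in V_N:|\<\mathbf y,\bb_j\>|\le\lambda_j/\sqrt N\text{ for all }j\in J'\big\}.
\]
With $\Lambda=\sum_{j\in J'}(\|\bb_j\|/\lambda_j)^l$, it suffices to prove that $\E_\epsilon\dist(\beps,\cK)^2\le C_l\Lambda/N$.

The function $F=\dist(\cdot,\cK)^2$ is convex. Let $G_1,\dots,G_N$ be standard Gaussians, independent of each other and of the noise. Symmetrization and Jensen's inequality, with $\E|G_n|=\sqrt{2/\pi}$, give
\[
\E_\epsilon F(\beps)\le\E_\epsilon F\big((2\sign(G_n)\epsilon_n)_n\big)\le\E_\epsilon F\big((\sqrt{2\pi}\,G_n\epsilon_n)_n\big).
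\]
For $i\ge0$ put
\[
\epsilon_n^i=\sqrt{2\pi}\,\epsilon_n1_{\{2^i\le1+\|\epsilon_n\|<2^{i+1}\}},\qquad R_i=\dist\big((G_n\epsilon_n^i)_n,\,2^{-i-1}\cK\big).
\]
Since $\cK$ is convex and contains $0$, the distance of $(\sqrt{2\pi}G_n\epsilon_n)_n$ from $\cK$ is at most $\sum_iR_i$.

Now condition on the noise. The map $G\mapsto(G_n\epsilon_n^i)_n$ from $\R^N$ to $V_N$ has norm at most $C2^i/\sqrt N$. The preimage of $2^{-i-1}\cK$ is an intersection of symmetric slabs, of Gaussian measures
\[
\mathbb P\big(s_{ij}|G_1|\le2^{-i-1}\lambda_j\big),\qquad s_{ij}^2=\frac1N\sum_n\<\epsilon_n^i,(\bb_j)_n\>^2.
\]
We have $-\log\mathbb P(x|G_1|\le1)\le C_lx^l$ for all $x\ge0$. Minkowski's inequality in $L^{l/2}$ gives $\E_\epsilon s_{ij}^l\le\|\bb_j\|^l\,\E\|\epsilon_1^i\|^l$. Hence (F4) yields
\[
\E_\epsilon R_i^2\le\frac{C_l\Lambda}N\,2^{i(l+2)}\,\E\|\epsilon_1^i\|^l\le\frac{C_l'\Lambda}N\,4^{-i}\,\E(1+\|\epsilon_1\|)^{2l+4}.
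\]
Summing the square roots over $i$ completes the proof.
\end{proof}

\section{Sparsity enters the rates}\label{sec:sparse}

\subsection{Convergence rates for $p>1$}
Define
\begin{equation}\label{eq:b}
t_*=\frac{p-1}\gamma,\qquad b=\frac2s+\frac{2-p}{\max\{t,t_*\}},\qquad\bar b=\min\{b,2\}.
\end{equation}
We have $t_*\le p$, $\frac2q+\frac{2-p}p=1$ and $\frac2s+\frac{2-p}{t_*}=q\gamma-1$. Therefore
\begin{equation}\label{eq:brange}
1\le b\le q\gamma-1.
\end{equation}

\begin{theorem}\label{thm:main}
Let $1<p\le2$ and assume (H1)--(H3). Put
\[
r=\max\Big\{\Big(\frac{\delta^2}N\Big)^{\frac b{2b+1}},\ N^{-\min\{b,2\}}\Big\}.
\]
Then
\[
\E[D]\lesssim r\quad\text{and}\quad\E\|\hf-f^\dag\|_X\lesssim\sqrt r\qquad\text{for}\quad\alpha\simeq r.
\]
The same holds if $r$ is replaced by any larger number not exceeding $1$. The constants stay bounded when $p$ ranges in a compact subset of $(1,2]$.
\end{theorem}

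For $s=q$ and $t=p$ we have $b=1$. By remark \ref{rem:BR}, this case contains \cite[theorem 4.4]{BR}.

\begin{proof}
Since $\|c\|_t$ decreases in $t$, we may assume $t\ge t_*$. By \eqref{eq:basic} and \eqref{eq:local},
\begin{equation}\label{eq:master}
D\le2\alpha\big(\|v'\|^2+\|v''\|^2\big)+2C_p\big(\Psi(z')+\Psi(z'')\big).
\end{equation}
Put $\chi_j=(|c_j|/B)^t$ and $k=r^{-1/b}\ge1$. The choice of $r$ gives $\sigma^2\le r^2/k$, so $\tau^2\lesssim1/k$.

\emph{The noise.} Apply proposition \ref{prop:noise}(a) with $J=\{j:\chi_j+\nu_j>1/k\}$. Since $|J|\le2k$, we get $\E_\epsilon\|v''\|^2\lesssim1$. Moreover,
\begin{equation}\label{eq:product}
|c_j|^{2-p}\nu_j^{2/s}=B^{2-p}\chi_j^{(2-p)/t}\nu_j^{2/s}\le B^{2-p}(\chi_j+\nu_j)^b.
\end{equation}
Using $\sum_j(\chi_j+\nu_j)\le2$, $q\ge s$ and \eqref{eq:brange}, we obtain
\[
\E_\epsilon\Psi(z'')\lesssim k^{-1}\sum_{j\notin J}(\chi_j+\nu_j)^b+k^{-q/2}\sum_{j\notin J}\nu_j^{q/s}\le2k^{-b}+k^{1-q\gamma}\le3r.
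\]

\emph{The source element.} Apply proposition \ref{prop:source} with the same $\chi_j$. Then $\E\|v'\|^2\le2W^2$, and \eqref{eq:z2} gives $\E\|z'\|_q^q\lesssim N^{1-q\gamma}\le N^{-b}\le r$. Put $\theta=2(2-\bar b)/s\in[0,1]$. In \eqref{eq:z1} we use $\min\{x,y\}\le x^{2-\bar b}y^{\bar b-1}$. For $c_j\ne0$ this gives
\[
|c_j|^{2-p}\,\E|z_j'|^2\lesssim N^{-\bar b}\,\chi_j^{1-\theta+b-\bar b}\,\E\,\nu_j^\theta\le N^{-\bar b}\,\E(\chi_j+\nu_j).
\]
Summing over $j$ shows that $\E\Psi(z')\lesssim r$.

Inserting these estimates in \eqref{eq:master} gives $\E[D]\lesssim r$. Finally, \eqref{eq:global} gives $\|h\|_X^2\le q(\|h\|_X+2B)^{2-p}D$. Hence $\|h\|_X\lesssim D^{1/2}+D^{1/p}$, and Jensen's inequality gives the norm estimate. All constants used are bounded when $q$ is bounded.
\end{proof}

\begin{remark}
For the cone-adapted shearlet frames of \cite{GuoLabate,KL}, the coefficients of a cartoon-like image lie in $\ell^t$ for every $t>2/3$. Suppose that such an image satisfies (H1), with $m_j\equiv1$. Then the exponents $(1/3,1)$ of \eqref{eq:BR} can be replaced by any pair below the following.
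\begin{center}
\begin{tabular}{c|cc}
& $p=3/2$ & $p=4/3$\\\hline
$s=q$ (as in \cite{BR}) & $(17/46,\ 17/12)$ & $(3/8,\ 3/2)$\\
$s=2$ (tomography) & $(7/18,\ 7/4)$ & $(2/5,\ 2)$
\end{tabular}
\end{center}
In tomography there is a gain even without sparsity, since $s=2$ and $t=p$ give $b=2/p$. For $s=q$ and $t\le t_*$, the first exponent is $q/(2q+2)$, which tends to $1/2$ as $p\to1$.
\end{remark}

\subsection{Two consequences}
Every element of $\ell^p$ has small tails. This alone gives a gain under the hypotheses of \cite{BR}.

\begin{corollary}\label{cor:littleo}
Let $1<p<2$ and fix a problem satisfying (H1)--(H3) with $s=q$ and $t=p$. As $N\to\infty$ and $\delta^2/N\to0$,
\[
\inf_{\alpha>0}\E[D]=o\big((\delta^2/N)^{1/3}+N^{-1}\big).
\]
\end{corollary}
\begin{proof}
Let $r=\sigma^{2/3}+1/N$ and $0<\eta<1$. Choose a finite non-empty set $J$ with $\|c1_{J^c}\|_p^{2-p}\le\eta^3$. By H\"older's inequality, $\sum_{j\notin J}|c_j|^{2-p}\nu_j^{2/q}\le\eta^3$. Take $\alpha=\eta r$, so that $\tau^2\le r/\eta^2$. Propositions \ref{prop:source} and \ref{prop:noise}(a), with $\chi=1_J/|J|$, give
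\[
\E\Psi(z')\lesssim\eta^3/N+C_JN^{-2}+N^{-q/2},\qquad\E\Psi(z'')\lesssim\eta^3\tau^2+\tau^q,
\]
and $\E(\|v'\|^2+\|v''\|^2)\le2W^2+\tau^2|J|$. By \eqref{eq:master}, $\E[D]\le C\eta r+C_\eta(r^2+r^{q/2})$, with $C$ independent of $\eta$. Since $q>2$ and $\eta$ is arbitrary, the claim follows.
\end{proof}

The parameter in theorem \ref{thm:main} depends on the sparsity of $f^\dag$, which is usually unknown. A selection rule of Goldenshluger--Lepski type \cite{GL} avoids this and needs only the bound $W$. Let
\[
\Delta(f,\tilde f)=\big\|(Mf)^{[p/2]}-(M\tilde f)^{[p/2]}\big\|_2,\qquad L=W\sqrt{2q},
\]
and let $\hat\alpha$ minimize over $\mathcal A=\{2^i/N:0\le i\le\log_2N\}$ the quantity
\[
\Gamma(\alpha)=2L\sqrt\alpha+\max_{\alpha'\in\mathcal A,\ \alpha'\ge\alpha}\big(\Delta(\hf_\alpha,\hf_{\alpha'})-L\sqrt{\alpha'}\big).
\]

\begin{corollary}\label{cor:adapt}
Under the assumptions of theorem \ref{thm:main}, the estimator $\hf_{\hat\alpha}$ satisfies $\E[D]\lesssim\max\{(\delta^2/N)^{b/(2b+1)},N^{-1}\}$.
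\end{corollary}
\begin{proof}
For real numbers we have $(x^{[p/2]}-y^{[p/2]})^2\le q\,d(x,y)\lesssim(x^{[p/2]}-y^{[p/2]})^2$. The first bound is the Cauchy--Schwarz inequality for $\int_y^x|\xi|^{p/2-1}d\xi$. The second reduces by homogeneity to $y=1$ and $-1\le x<1$, where the ratio is continuous and has a finite limit at $1$. It therefore suffices to bound $\E\Delta(\hf_{\hat\alpha},f^\dag)^2$.

Let $r$ be the claimed rate, and pick $\alpha_*\in\mathcal A$ with $r/2\le\alpha_*\le r$. Repeat the proof of theorem \ref{thm:main} with $\omega_n=1$ in \eqref{eq:defz}, which is the case $\Phi=0$ of lemma \ref{lem:weights}. Now $\|v'\|\le W$. Also $\E\Psi(z')\lesssim1/N$, by $Q(y_j)\le N\nu_j^{2/s}$ and \eqref{eq:product}. The vectors $v''$ and $z''$ are proportional to $1/\alpha$. Hence \eqref{eq:master} provides one random variable $Z$, with $\E Z^2\lesssim r$, such that
\[
\Delta(\hf_\alpha,f^\dag)\le L\sqrt\alpha+Z\qquad\text{for all }\alpha\ge\alpha_*.
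\]
It follows that $\Gamma(\alpha_*)\le3L\sqrt{\alpha_*}+2Z$. Since $\Gamma(\alpha)\ge L\sqrt\alpha$, we have $\Delta(\hf_\alpha,\hf_{\alpha'})\le\Gamma(\alpha)+\Gamma(\alpha')$ for all $\alpha,\alpha'\in\mathcal A$. Thus
\[
\Delta(\hf_{\hat\alpha},f^\dag)\le2\Gamma(\alpha_*)+L\sqrt{\alpha_*}+Z\le7L\sqrt{\alpha_*}+5Z.\qedhere
\]
\end{proof}

\section{Reaching the case $p=1$}\label{sec:one}

\subsection{Rates that are uniform in $p$}
The constant in \eqref{eq:local} blows up as $p\to1$. Near $p=1$ we use instead the a priori bound of lemma \ref{lem:basic}, together with the deterministic control of $z''$ from proposition \ref{prop:noise}(b).

\begin{theorem}\label{thm:uniform}
Let $1\le p\le2$ and assume (H1)--(H3) with $t=p$. Put
\[
r=\max\Big\{\Big(\frac{\delta^2}N\Big)^{\frac\gamma{2\gamma+1}},\ \frac{\log N}{N^\gamma}\Big\},\qquad\gamma=\frac12+\frac1s,
\]
and let $\alpha\simeq r$. There are $C,r_0>0$, independent of $p$, such that $\E[D]\le Cr$ whenever $r\le r_0$.
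\end{theorem}
\begin{proof}
No constant in this proof depends on $p$. If $q\le2s$, then $p$ lies in a compact subset of $(1,2]$, and theorem \ref{thm:main} applies because $b\ge1\ge\gamma$. So let $2s<q\le\infty$.

Put $k=r^{-1/\gamma}$, so that $\tau^2\lesssim1/k$. Apply proposition \ref{prop:noise}(b) with
\[
J=\{j:\nu_j>1/k\},\qquad l=2s,\qquad\lambda_j=(\nu_j/k)^{1/(2s)}.
\]
Since $|J|\le k$ and $\sum_{J'}\nu_j^2\lambda_j^{-2s}\le k$, we have $\E_\epsilon\|v''\|^2\lesssim1$. On $J'$ we have $\lambda_j\le k^{-1/s}$ and $\sum\lambda_j^{2s}\le1/k$. Interpolating between these two bounds gives
\[
\|z''\|_q\lesssim k^{-\gamma+1/q}\le k^{-1/2}.
\]
For small $r_0$ we get $\|z''\|_q\le\frac12$. The a priori bound of lemma \ref{lem:basic} then holds, with $\E_\epsilon\Theta\lesssim1$ for every design.

Let $\Xi(z)=\min\{\|z\|_q,\,q\|z\|_q^2\}$, read as $\|z\|_\infty$ if $p=1$. We have $\|h\|_X\le\Theta$, and for $p>1$ also $\|h\|_X^2\le q\Theta D$ by \eqref{eq:global}. Hence $\<z,Mh\>\le\frac14D+\Theta\,\Xi(z)$. Take $v',z'$ from proposition \ref{prop:source} with $\chi=0$. They do not depend on the noise, and the bound on $z''$ is deterministic. Therefore \eqref{eq:basic} gives
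\begin{equation}\label{eq:uniform}
\E[D]\lesssim\alpha+\min\big\{k^{-\gamma+1/q},\,qk^{-2\gamma+2/q}\big\}+\E\,\Xi(z').
\end{equation}

If $q\ge\log k$, the first entry of the minimum is at most $ek^{-\gamma}$. Otherwise the second is at most $k^{-\gamma-1/2}\log k$, since $2/q\le1/s$. In both cases the minimum is $\lesssim k^{-\gamma}=r$.

For the last term let $l=\max\{2s,\log N\}$. If $q\ge l$, then \eqref{eq:z2} gives $\E\,\Xi(z')\le\E\|z'\|_l\lesssim N^{-\gamma}\log N$. Otherwise $2s<q<\log N$, and \eqref{eq:z2} gives
\[
\E\,\Xi(z')\le q\,\E\|z'\|_q^2\lesssim q^3N^{-\gamma-1/2}\lesssim N^{-\gamma}.\qedhere
\]
\end{proof}

For $s=2$ this is \eqref{eq:BR} up to a logarithm in the second term. In tomography the logarithm can be removed, which proves the rates observed in \cite[section 5.1]{BR}.

\begin{corollary}\label{cor:radon}
In the setting of subsection \ref{ssec:radon}, assume (H1) and $\|f^\dag\|_X\le B$. Let $r=\max\{(\delta^2/N)^{1/3},N^{-1}\}$ and $\alpha\simeq r$. There are $C,r_0>0$, independent of $p\in[1,2]$, such that $\E[D]\le Cr$ whenever $r\le r_0$.
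\end{corollary}
\begin{proof}
Here $s=2$ and $\gamma=1$. In the previous proof, the logarithm is needed only for $\E\,\Xi(z')$ in \eqref{eq:uniform}. Take instead $\cH=H^1(U;V)$, on which point evaluations have norm at most some constant $C_0$. Let $\Phi(u)$ represent the functional $a\mapsto\<w(u),a(u)\>/(C_0W)$, and define $v',z'$ by \eqref{eq:defz}. Choosing $x=C_0a_j/K$ gives $Q(y_j)\lesssim\|a_j\|_{H^1}^2$. Lemma \ref{lem:weights} and \eqref{eq:H1sum} now yield $\E\,\Xi(z')\le\E\|z'\|_2\lesssim1/N$.
\end{proof}

\subsection{Exactly sparse solutions}
The authors of \cite{BR} doubt that the deterministic linear rates of \cite{Haltmeier} can be transferred to random sampling. The two splittings provide such a transfer.

\begin{theorem}\label{thm:strict}
Let $p=1$ and assume (H1)--(H3). Suppose that $|\zeta_j^\dag|\le1-\eta$ outside a finite non-empty set $J$, where $0<\eta\le1$. Let $r=\max\{\delta/\sqrt N,1/N\}$ and $\alpha\simeq r$.
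\begin{itemize}
\item[(i)] We have $\E[D]\lesssim r$, with a constant depending also on $\eta$ and $|J|$.
\item[(ii)] If $A\colon X\to L^2(\mu;V)$ is injective on $X_J=\{f:\supp Mf\subset J\}$, then $\E\|\hf-f^\dag\|_X\le Cr$, with $C$ independent of $N$ and $\delta$.
\end{itemize}
\end{theorem}

If $M$ is onto, as for a wavelet basis, then (S1) gives $\zeta^\dag=(\int\<w,a_j\>\,d\mu)_j\in\ell^s$. In that case the hypothesis on $\zeta^\dag$ holds automatically.

\begin{proof}
Outside $J$ we have $c_j=0$, and so $D\ge\eta\sum_{j\notin J}|(Mh)_j|$. Apply proposition \ref{prop:noise}(b) with $l=s$ and $\lambda_j=\eta/(4\tau)$. Then $z''$ vanishes on $J$ and $\|z''\|_\infty\le\eta/4$. Since $\tau\lesssim1$, we have $\E_\epsilon\|v''\|^2\lesssim1$ and $\E_\epsilon\Theta\lesssim1$.

Proposition \ref{prop:source} with $\chi=1_J/|J|$ gives $\E|z_j'|\lesssim1/N$ on $J$ and $\E\|z'\|_s^2\lesssim1/N$. Using $|z_j'|\le\eta/4+\|z'\|_s^2/\eta$ outside $J$, we get
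\[
\<z'+z'',Mh\>\le\frac12D+\Theta\Big(\sum_{j\in J}|z_j'|+\frac{\|z'\|_s^2}\eta\Big).
\]
By \eqref{eq:basic}, $\E[D+\alpha^{-1}\|\Abu h\|^2]\lesssim r$. This proves (i).

The subspace $MX+\ell^1(J)$ is closed, so the map $f\mapsto(Mf)_{j\notin J}$ has closed range. Its kernel is $X_J$. By the open mapping theorem, $h=h_1+h_2$ with $h_1\in X_J$ and $\|h_2\|_X\le CD$. The space $X_J$ is finite-dimensional. Chebyshev's inequality for the entries of its empirical Gram matrix shows that $\|f\|_X\le C\|\Abu f\|$ on $X_J$, except on a set of designs of probability at most $C/N$. Outside this set,
\[
\|h\|_X\le C(\|\Abu h\|+D)\le C(\alpha+\alpha^{-1}\|\Abu h\|^2+D).
\]
On this set we use $\|h\|_X\le\Theta$ and $\E_\epsilon\Theta\lesssim1$. This proves (ii).
\end{proof}

\section{How far the rates can go}\label{sec:lower}

In this section $V=\R$ and the noise is standard Gaussian. Our upper bounds on $D$ are uniform over all problems with given $B$, $K$ and $W$. The lower bounds refer to the same classes: the operator may depend on $N$ and $\delta$, while $B$, $K$ and $W$ do not.

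\subsection{A model problem}
For $k\ge1$ and $0<\lambda\le\frac12$, let $U=\{0\}\cup\{\pm1\}^k$. The measure $\mu$ gives mass $1-\lambda$ to the point $0$ and spreads the mass $\lambda$ uniformly over the cube. Khintchine's inequality gives $\int|\<x,u\>|\,\mu(du)\ge\lambda\|x\|_2/\sqrt3$. By the Hahn--Banach theorem, for every $\xi\in\R^k$ there is a function $w$ on the cube with
\begin{equation}\label{eq:HB}
\int_{\{\pm1\}^k}w(u)\,u\,\mu(du)=\xi,\qquad\sup|w|\le\sqrt3\,\|\xi\|_2/\lambda.
\end{equation}

\begin{lemma}\label{lem:model}
Let $k\ge4$, and let $y\in[-1,1]^k$ have independent entries with density $\cos^2(\pi y_i/2)$. Suppose that, up to known offsets, the noise-free observation is $\theta\<u,y\>$ on the cube and $\theta'\sum_iy_i$ at $u=0$. If $\lambda\theta^2\le\sigma^2$ or $\lambda N\le k/4$, then every estimator satisfies $\E\|\hat y-y\|_2^2\ge k/(2\pi^2)$.
\end{lemma}
\begin{proof}
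The prior has Fisher information $\pi^2I$. Given the design, the data have Fisher information $F+F_0$, where $F=\theta^2\delta^{-2}\sum_nu_nu_n^{\mathrm T}$ and $F_0$ has rank at most one. The multivariate van Trees inequality \cite{GillLevit} bounds the conditional risk from below by
\[
\tr(\pi^2I+F+F_0)^{-1}\ge\tr(\pi^2I+F)^{-1}-\pi^{-2}.
\]
In the first case $\E\tr F\le k$, so Jensen's inequality gives $\E\tr(\pi^2I+F)^{-1}\ge k/(\pi^2+1)\ge3k/(4\pi^2)$. In the second case $\E\operatorname{rank}F\le k/4$, which gives the same bound. It remains to use $k\ge4$.
\end{proof}

\subsection{Lower bounds for all estimators}
For $p=1$ the distance $D$ depends on a subgradient. An estimator is then a pair consisting of $\hf$ and a subgradient $\hat\zeta$ of $\|\cdot\|_1$ at $M\hf$. No lower bound for all estimators can hold for the smaller distance used in the experiments of \cite{BR}, since that distance vanishes for $\hf=0$.

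\begin{theorem}\label{thm:lower}
Let either $1<p\le2$ and $t_*\le t\le p$, or $p=t=1$. For all $N$ and $\delta$ there are $X,M,A,\mu$ and a family of ground truths satisfying (H1)--(H3), with $B,K,W\lesssim1$, such that every estimator has
\[
\sup_{f^\dag}\E[D]\gtrsim
\begin{cases}
\max\{(\delta^2/N)^{b/(2b+1)},\,N^{-\min\{b,2\}}\}&\text{if }p>1,\\
\max\{(\delta^2/N)^{\gamma/(2\gamma+1)},\,N^{-\gamma}\}&\text{if }p=1.
\end{cases}
\]
\end{theorem}
\begin{proof}
Put $a=k^{-1/s}$ and $\beta=k^{-1/t}$, and
\[
(\rho,\eta)=\big(\tfrac12\lambda k^{-\gamma}\beta^{2-p},\,0\big)\quad\text{if }p>1,\qquad(\rho,\eta)=\big(\tfrac12\beta,\,\lambda k^{-\gamma}\big)\quad\text{if }p=1.
\]
In both cases $\rho\le\beta/2$; for $p>1$ this follows from $t\ge t_*$. On $X=\R\times\R^k$ define
\[
M(x_0,x)=\big(x_0,\ (\beta x_0+x_i)_i,\ (\beta x_0-x_i)_i,\ (\eta x_i)_i\big).
\]
Let $A_0(x_0,x)=x_0$, and $A_u(x_0,x)=a\<u,x\>$ on the cube. The ground truths are $f^\dag=(1,\rho y)$ with $y\in[-1,1]^k$, and $\cC$ is any closed convex set containing them.

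Condition (H3) holds because $k\beta^t=1$. For (H2), take $a_j(u)$ equal to $1_{\{u=0\}}$, $au_i/2$, $-au_i/2$ and $0$ on the four groups of coefficients. Then $\sum_j\sup_u|a_j(u)|^s\le2$. For (H1), let $(\xi_0,\xi)=M^*\zeta^\dag$. Then $0\le\xi_0\le1+2k\beta^p\le3$ and
\[
|\xi_i|\le\big|(\beta+\rho y_i)^{p-1}-(\beta-\rho y_i)^{p-1}\big|+\eta\lesssim\lambda k^{-\gamma}.
\]
Hence $\|\xi/a\|_2\lesssim\lambda$. Set $w(0)=\xi_0/(1-\lambda)$ and apply \eqref{eq:HB} to $\xi/a$. This gives (H1) with equality and $W\lesssim1$.

The data have the form of lemma \ref{lem:model}, with $\theta=a\rho$ and $\theta'=0$. Assume for now that its hypothesis holds, and draw $y$ from its prior.

Let $p>1$, so that $\theta\le k^{-b-1/2}$. Write the $i$th coefficient in the second group of $M\hf$ as $\beta+\rho\tilde y_i$, and let $\hat y_i$ be the point of $[-1,1]$ nearest to $\tilde y_i$. The error $\Delta_i$ in this coefficient is at least $\rho|\hat y_i-y_i|$, and $\rho|\hat y_i-y_i|\le\beta$. The function $x^2(x+4\beta)^{p-2}$ increases on $[0,\infty)$. So \eqref{eq:global}, applied to each of these coefficients, gives
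\begin{equation}\label{eq:loss}
D\ge\frac1q\sum_i\Delta_i^2(\Delta_i+4\beta)^{p-2}\gtrsim\beta^{p-2}\rho^2\|\hat y-y\|_2^2.
\end{equation}
By lemma \ref{lem:model}, $\E[D]\gtrsim\lambda^2k^{-b}$.

Let $p=1$, so that $\theta\le k^{-\gamma-1/2}$. Denote the last group of $\hat\zeta$ by $(\hat s_i)\in[-1,1]^k$. Then $D\ge\eta\rho\sum_i(|y_i|-\hat s_iy_i)$. We have $m:=\E|y_i|=\frac12-\frac2{\pi^2}$ and $\E y_i^2=\frac13-\frac2{\pi^2}$. Lemma \ref{lem:model}, applied to $\hat y=m\hat s$, gives
\[
\frac k{2\pi^2}\le k(\E y_1^2-m^2)+2m\sum_i\E(|y_i|-\hat s_iy_i).
\]
Since $\E y_1^2-m^2<0.043$ and $1/(2\pi^2)>0.05$, we obtain $\E[D]\gtrsim k\eta\rho\simeq\lambda k^{-\gamma}$.

Finally, the hypothesis of lemma \ref{lem:model} holds for each of the choices
\[
(\lambda,k)=\big(\tfrac12,\,4\lceil\sigma^{-2/(2b+1)}\rceil\big),\qquad\big(\tfrac12,\,4N\big),\qquad\big(\tfrac1{2N},\,4\big),
\]
with $\gamma$ in place of $b$ if $p=1$. For $p>1$ they give the lower bounds $\sigma^{2b/(2b+1)}$, $N^{-b}$ and $N^{-2}$. For $p=1$ the first two give $\sigma^{2\gamma/(2\gamma+1)}$ and $N^{-\gamma}$.
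\end{proof}

Thus theorem \ref{thm:main} is optimal for $t\ge t_*$, and theorem \ref{thm:uniform} is optimal at $p=1$ up to the logarithm. For $s=q$, no special frame is needed.

\begin{theorem}\label{thm:everyframe}
Let $1<p\le2$, $s=q$ and $t_*\le t\le p$. Suppose that $M$ has a bounded left inverse $M^\dag$ and that $\cC$ is a convex cone. Suppose also that $\cC$ contains a sequence $f_n$ with $\|f_n\|_X=1$, $\sup_n\|Mf_n\|_t<\infty$ and $Mf_n\to0$ coordinatewise. Then the lower bound of theorem \ref{thm:lower} holds with the given $X$, $M$ and $\cC$, for problems satisfying (S1) and (S2). The bounds $B$ and $K$ now depend also on $\sup_n\|Mf_n\|_t$ and $\|M^\dag\|$.
\end{theorem}
\begin{proof}
Keep $k,\lambda,a,\beta,\rho$ from the previous proof, and put $\theta=a\rho$ and $\theta'=\beta^{p-1}\rho$. In lemma \ref{lem:model}, the law of the data is uniformly continuous in $y$ in total variation. For $\hat y\in[-1,1]^k$ the loss is Lipschitz in $y$ and at most $4k$. We may therefore round the prior to a finite set $Y\subset[-1,1]^k$ and keep the lower bound $k/(4\pi^2)$.

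After passing to a subsequence, there are disjointly supported unit vectors $x_n\in\ell^p$ with $\|Mf_n-x_n\|_t\to0$. The unit vectors $\varphi_n=x_n^{[p-1]}$ tend weakly to zero in $\ell^q$, and hence so do $(MM^\dag)^*\varphi_n$. After passing to a further subsequence, the latter also differ from disjointly supported vectors by a null sequence. Take $k$ consecutive terms far along the sequence and relabel them $1,\dots,k$. We write $o(1)$ for quantities that vanish as these terms move to infinity, with all other parameters fixed.

The matrix $(\<\varphi_i,Mf_j\>)$ equals $I+o(1)$. So for each $y\in Y$ there is a positive combination $f^y\in\cC$ of $f_1,\dots,f_k$ with
\[
\<\varphi_i,Mf^y\>=\beta+\rho y_i,\qquad\Big\|Mf^y-\sum_i(\beta+\rho y_i)x_i\Big\|_t=o(1).
\]
This gives (H3). The map $x\mapsto x^{[p-1]}$ is H\"older continuous from $\ell^p$ to $\ell^q$, so
\[
(Mf^y)^{[p-1]}=\sum_i(\beta+\rho y_i)^{p-1}\varphi_i+\xi^y,\qquad\|\xi^y\|_q=o(1).
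\]
For each $y\in Y$, add to $U$ a point $u_y$ of mass $m=(1000N|Y|)^{-1}$, taken from the mass of $0$. Define
\[
A_0f=\beta^{p-1}\sum_i\<\varphi_i,Mf\>,\qquad A_uf=a\sum_iu_i\<\varphi_i,Mf\>,\qquad A_{u_y}f=\frac{\<\xi^y,Mf\>}m,
\]
where $u$ ranges over the cube. Since $\beta^{p-1}\le a=k^{-1/q}$, the sequence $(\sup_U|AM^\dag e_j|)_j$ has $\ell^q$ norm at most
\[
a\Big\|\sum_i|(MM^\dag)^*\varphi_i|\Big\|_q+o(1)\le\|M^\dag\|+o(1).
\]
This is (S2). To obtain (S1) for $f^y$, take $w(0)=1/\mu(\{0\})$, $w(u_y)=1$, and $w=0$ at the other new points. On the cube, apply \eqref{eq:HB} to the vector with entries $((\beta+\rho y_i)^{p-1}-\beta^{p-1})/a$. As before, $W\lesssim1$.

The law of the data is within $10^{-3}$ in total variation of that in lemma \ref{lem:model}. Hence $\E\|\hat y-y\|_2^2\ge k/(4\pi^2)-4k/1000\gtrsim k$ for every estimator with values in $[-1,1]^k$. Let $\hat y_i$ be the point of $[-1,1]$ nearest to $(\<\varphi_i,M\hf\>-\beta)/\rho$, and let $\Delta_i$ be the $\ell^p$ norm of $M(\hf-f^y)$ on $\supp x_i$. Then $\Delta_i\ge\rho|\hat y_i-y_i|$, and $Mf^y$ has norm at most $2\beta$ on $\supp x_i$. Applying \eqref{eq:global} on each of these supports gives \eqref{eq:loss}, and we conclude as before.
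\end{proof}

\begin{remark}
Theorem \ref{thm:everyframe} applies to the unweighted shearlet coorbit space $X=\mathscr{SC}_{p,1}$ of \cite{DKST}, with $\cC$ the non-negative functions supported in $\Omega$, and $1\le t\le p$. Note that $t_*\le1$ when $s=q$. We only need one non-zero $f\in\cC\cap\mathscr{SC}_{t,1}$, without which (H3) would force $f^\dag=0$. The dilates $8^{n/2}f(4^nx_1,2^nx_2)$ lie in $\cC$ and tend weakly to zero in $L^2$. Their norms in $\mathscr{SC}_{p,1}$ and $\mathscr{SC}_{t,1}$ do not depend on $n$, by invariance under the shearlet group. These norms are equivalent to $\|M\cdot\|_p$ and $\|M\cdot\|_t$, so the normalized dilates can serve as $f_n$.
\end{remark}

\subsection{Saturation}
For $t\le t_*$ the value $b=q\gamma-1$ no longer depends on $t$. The next result shows that this limit belongs to the method.

\begin{proposition}\label{prop:sat}
Let $1<p\le2$, $b=q\gamma-1$ and $\delta\ge N^{-b}$. There is a problem satisfying (H1)--(H3) with $B,K,W\le2$, in which $Mf^\dag$ has a single non-zero entry, such that $\hf_\alpha$ has $\E[D]\gtrsim(\delta^2/N)^{b/(2b+1)}$ for every $\alpha>0$.
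\end{proposition}
\begin{proof}
Take $\lambda=\frac12$, $k=\lceil\sigma^{-2/(2b+1)}\rceil\le N$, $a=k^{-1/s}$ and $r=k^{-b}$. Then
\begin{equation}\label{eq:scales}
\sigma\simeq rk^{-1/2},\qquad\kappa:=r^{1/q}=ak^{1/q-1/2}.
\end{equation}
Let $X=\cC=\R\times\R^k$ and $M=I$. Let $A_0(x_0,x)=\kappa x_0$, and $A_u(x_0,x)=a\<u,x\>$ on the cube. The ground truth $f^\dag=(\kappa^{q-1},0)$ satisfies (H1) with $w=2\cdot1_{\{0\}}$. Write $\hf=(\kappa^{q-1}y,x)$.

Suppose first that $\alpha\ge r$. Let $n_0$ be the number of design points equal to $0$. The optimality condition for $y$ equates $\frac{n_0}N(y-1)+\frac\alpha ry^{[p-1]}$ with a symmetric random variable. This expression is positive for $y>\frac12$. So $y\le\frac12$ with probability at least $\frac12$, and in that case $D\ge r\,d(\frac12,1)$.

Suppose now that $\alpha<r$. Put $T=\frac{a^2}N\sum_nu_nu_n^{\mathrm T}$ and $\xi=\frac{a\delta}N\sum_n\epsilon_nu_n$. The optimality condition for $x$ is $\xi=Tx+\alpha x^{[p-1]}$. Given the design, $\xi$ is Gaussian with covariance $\sigma^2T$. An $N\times k$ matrix of random signs with $k\le N$ has norm $O(\sqrt N)$ in every $L^l$ \cite[theorem 4.4.5]{Vershynin}, so $\E\|T\|^l\le C_la^{2l}$. Let $H=\E\|x\|_p^p\le\E[D]$. Pairing the optimality condition with $\xi$ and using H\"older's inequality, we get
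\begin{align*}
\tfrac12ka^2\sigma^2=\E\|\xi\|_2^2&\le(\E\|T\xi\|_q^q)^{1/q}H^{1/p}+r(\E\|\xi\|_p^p)^{1/p}H^{1/q}\\
&\lesssim k^{1/q}a^3\sigma H^{1/p}+rk^{1/p}a\sigma H^{1/q}.
\end{align*}
By \eqref{eq:scales}, this reads $1\lesssim(H/r)^{1/p}+(H/r)^{1/q}$. In both cases $\E[D]\gtrsim r\simeq\sigma^{2b/(2b+1)}$.
\end{proof}

\section{Discussion and open problems}\label{sec:outlook}

The rate \eqref{eq:BR} is the exact worst case under the hypotheses of \cite{BR}. No fixed ground truth attains it when $p<2$, and compressible ones converge polynomially faster with a smaller regularization parameter. This does not conflict with the experiments of \cite{BR}, where $\alpha$ was scaled according to \eqref{eq:BR}.

Several questions remain. We have not determined when the logarithm in theorem \ref{thm:uniform} is necessary. For $p=1$, theorems \ref{thm:uniform} and \ref{thm:strict} cover general and exactly sparse solutions, but give no intermediate rates for compressible ones. For $t<t_*$, another estimator might avoid the saturation. Finally, our lower bounds concern classes of operators. The semidiscrete Radon transform is smooth in the angle, a property we used only to remove a logarithm, and we do not claim that our rates are optimal for this particular operator.

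\end{document}
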